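\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\pro}[2]{\mathcal{P}_{#1}\{#2\}}

\title{\LARGE\bf Gradient Play in Non-Monotone $n$-Cluster Games:\\
The Role of Equal Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-cluster game lies between two extremes: the game in which every agent acts alone, and the optimization problem in which all agents cooperate. We ask whether tractability of the extremes carries over to the games between them. We consider a large number of heterogeneous, weakly coupled agents whose game is strongly monotone and whose social cost is strongly convex. The game between clusters of such agents need not be monotone. We prove that, nevertheless, for all but an exponentially small fraction of the partitions into $n$ clusters of equal size, gradient play converges geometrically to an exact Nash equilibrium. The agents use only the values of their own costs and communicate only inside their clusters. For any other fixed proportions of the cluster sizes we prove the opposite. There are systems of identical agents on which every algorithm, even a centralized one with access to gradients, needs exponentially many queries. Under these assumptions, equal cluster size is thus necessary and sufficient for typical $n$-cluster games to be tractable.
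\end{abstract}

\section{Introduction}
Two assumptions underlie most distributed methods for multi-agent systems. Cooperating agents can minimize the sum of their costs if this sum is convex. Competing agents can find a Nash equilibrium if the mapping of their game is monotone \cite{Rosen,FP}. Many applications mix the two regimes: plants belong to companies, vehicles to fleets, and households to aggregators.

The $n$-cluster game is the standard model of this mixture. The agents of a cluster minimize the sum of their local costs, and the clusters compete. One cluster gives distributed optimization, and clusters of one agent give an ordinary game. It is therefore natural to ask whether the two classical assumptions, made on the \emph{agents}, suffice to solve the games in between.

The literature on $n$-cluster games leaves this question aside. Gradient-based methods were developed in \cite{Ye,Meng,Zimm} and gradient-free ones in \cite{Pang,TZA}. In particular, the work \cite{TZA} adapts the one-point estimates of \cite{Bravo} to clusters that do not communicate with each other. The global guarantees in these papers rest on monotonicity of the game \emph{between the clusters}. This property depends on the partition and can fail for simple costs. For atomic splittable congestion games, whose players can be viewed as clusters of small users, monotonicity and uniqueness are governed by a curvature threshold \cite{Harks}. Network Cournot games become PPAD-hard for suitable nonlinear demands \cite{HM}. Exponential query lower bounds are known for general fixed point and min-max problems \cite{HPV,Bab,DSZ,BCCH}.

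The closest positive results concern routing games with \emph{identical} players. There the equilibrium is unique \cite{ORS} and minimizes a combination of the Wardrop potential and the social cost, with weight $1/n$ on the latter \cite{CCS}. Uniqueness can fail when the players differ \cite{BFHH}. The same combination of selfish and social objectives appears in models of altruism \cite{CK} and in mean field games \cite{CDDL}. We borrow this averaged problem and use it as a reference for games that have no symmetry, no potential, and no aggregative structure.

We answer the question above for $N$ weakly coupled agents with condition number $\kappa$.
\begin{enumerate}
\item Let the agents be assigned to $n$ clusters uniformly at random. Then, with probability exponentially close to one in $N/\kappa^8$, gradient play converges geometrically to an exact Nash equilibrium (Theorem~\ref{th:conv}). The method runs in the zero-order setting of \cite{TZA}. It applies to games that are not monotone under any weighting of the clusters.
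\item Let the cluster sizes be in any fixed unequal proportions. Then every algorithm may need exponentially many queries, even if all agents are identical (Theorem~\ref{th:hard}). The same holds for some exceptional partitions into equal clusters of non-identical agents.
\end{enumerate}
Together these results single out equal sizes as the only tractable proportions (Corollary~\ref{cor}). The main step toward the first result is to split the Jacobian of the cluster game into $n$ almost orthogonal modes. Each mode turns out to be a convex combination of matrices that the two classical assumptions make positive definite.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:grad} constructs the gradient estimations. Section~\ref{sec:ex} treats a Cournot game, and Section~\ref{sec:concl} concludes.

\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$. The inner product is $(\cdot,\cdot)$, and $\|\cdot\|$ is the Euclidean norm or the induced norm of a matrix or multilinear form. For $x=(x^1,\ldots,x^N)$ we let $\|x\|_\infty=\max_j\|x^j\|$, and $\nabla_j$ is the derivative with respect to $x^j$. The relation $A\succeq B$ compares the Hermitian parts of $A$ and $B$. The projection onto a closed convex set $\Om$ is $\pro{\Om}{\cdot}$.

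\section{Nash Equilibrium Seeking}\label{sec:problem}
\subsection{Problem Formulation}
A \emph{system} consists of $N$ agents. Agent $j$ has an action $x^j\in\Om^j\subset\R^d$ and a local cost $J^j(x)$, where $x\in\Om=\Om^1\times\dots\times\Om^N$. An \emph{assignment} $\pi:[N]\to[n]$ forms the clusters $S_i=\pi^{-1}(i)$, of which the empty ones are ignored. We write $j\sim k$ if $\pi(j)=\pi(k)$. Cluster $i$ controls $(x^j)_{j\in S_i}$ and has the cost $J_i=\sum_{k\in S_i}J^k$. We denote this game by $\Gamma(\pi)$. Its mapping $F^\pi$ has the components
\[
F^\pi_j(x)=\sum_{k\sim j}\nabla_jJ^k(x),\qquad j\in[N].
\]
The two extreme assignments give the mapping $G=(\nabla_jJ^j)_{j\in[N]}$ of the game between single agents and the gradient of the social cost $W=\sum_kJ^k$. Otherwise we assume $2\le n\le N$.

The information structure is that of \cite{TZA}. In each round, every agent proposes a feasible joint action for her cluster. An oracle completes it with one proposal from each other cluster, chosen as it likes, and returns the value of her local cost. She may also exchange messages with her neighbors in a connected undirected graph on her cluster. No messages pass between clusters. The agents know the round number, their own indices, the action sets in their cluster, and the constants $N,\mu,L$.

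None of the following assumptions refers to $\pi$.

\begin{assumption}\label{as:convex}
Each $\Om^j$ is convex and compact, has diameter at most $1$, and contains a known ball of radius $r>0$ with center $p^j$. For every $S\subseteq[N]$, the function $\sum_{k\in S}J^k$ is convex in $(x^j)_{j\in S}$.
\end{assumption}

\begin{assumption}\label{as:ends}
On $\Om$, the mapping $G$ is $\mu$-strongly monotone and the function $W$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:weak}
The local costs are three times continuously differentiable. For $m\in\{1,2,3\}$, all $k,j_1,\ldots,j_m\in[N]$, and all $x\in\Om$,
\[
\|\nabla_{j_1}\cdots\nabla_{j_m}J^k(x)\|\le LN^{-|\{j_1,\ldots,j_m\}\setminus\{k\}|}.
\]
\end{assumption}

Assumption~\ref{as:weak} is the usual mean field scaling. It holds, for instance, if $J^k(x)=h^k(x^k,\frac1N\sum_j\phi^{kj}(x^j))$ for arbitrary functions $h^k,\phi^{kj}$ with uniformly bounded derivatives. We put $\kappa=L/\mu\ge1$.

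\begin{definition}
A point $x\in\Om$ is an \emph{$\varepsilon$-Nash equilibrium} of $\Gamma(\pi)$ if no cluster can lower its cost by more than $\varepsilon N$ by changing its own action. For $\varepsilon=0$ it is a \emph{Nash equilibrium}.
\end{definition}

\subsection{Existence of Equilibria and the Averaged Mapping}
Under Assumptions~\ref{as:convex} and \ref{as:weak}, Nash equilibria of $\Gamma(\pi)$ exist. For any $\alpha>0$ they are the fixed points of $x\mapsto\pro{\Om}{x-\alpha F^\pi(x)}$ \cite{FP}. Let $A^\pi$ be the Jacobian of $F^\pi$. With $H^k_{jl}=\nabla_j\nabla_lJ^k$, its blocks are $A^\pi_{jl}=\sum_{k\sim j}H^k_{jl}$.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{as:weak}, for every assignment and all $x,y\in\Om$,
\begin{gather*}
\|A^\pi_{jj}(x)\|\le2L,\qquad \|A^\pi_{jl}(x)\|\le3L/N\quad(j\ne l),\\
\|A^\pi(x)\|\le5L,\quad \|A^\pi(x)-A^\pi(y)\|\le15L\|x-y\|_\infty.
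\end{gather*}
\end{lemma}
\begin{proof}
Summing Assumption~\ref{as:weak} over $k$ gives the first line. Summing the bounds on $\nabla_j\nabla_l\nabla_pJ^k$ over $k$ and $p$ gives at most $5L$ for $j=l$ and $10L/N$ for $j\ne l$. Finally, a matrix whose diagonal blocks have norm at most $b_1$ and whose other blocks have norm at most $b_2/N$ has norm at most $b_1+b_2$.
\end{proof}

For a uniformly random assignment, the expectation of $F^\pi$ is the \emph{averaged mapping}
\[
\bar F=\Big(1-\frac1n\Big)G+\frac1n\nabla W.
\]
It is $\mu$-strongly monotone and $5L$-Lipschitz. Hence $y\mapsto\pro{\Om}{y-\alpha\bar F(y)}$ has a unique fixed point $y^*$, which does not depend on $\alpha$. We stress that $A^\pi$ is \emph{not} close to the Jacobian of $\bar F$. Their difference does not in general vanish as $N\to\infty$.

\section{Main Results}\label{sec:main}
\subsection{Gradient play between clusters of equal size}
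The clusters run the projected gradient play
\begin{equation}\label{eq:play}
x^j(t+1)=\pro{\Om^j}{x^j(t)-\alpha g^j(t)},
\end{equation}
where $g^j(t)=F^\pi_j(x(t))+e^j(t)$ is a gradient estimation with error $e^j(t)$. We set
\[
\alpha=\frac{\mu}{50L^2},\qquad q=1-\frac{\alpha\mu}4=1-\frac1{200\kappa^2}.
\]
If $A\succeq\frac\mu2I$ and $\|A\|\le5L$, then
\begin{equation}\label{eq:contr}
\|I-\alpha A\|^2\le1-\alpha\mu+25\alpha^2L^2\le q^2.
\end{equation}

\begin{assumption}\label{as:err}
$\|e^j(t)\|\le Lq^{2t}/N$ for all $j$ and $t$.
\end{assumption}
Section~\ref{sec:grad} shows how to meet this assumption with $N(d+2)$ rounds per step.

In this subsection the labels $\pi(1),\ldots,\pi(N)$ are independent, with $\Pr\{\pi(j)=i\}=\theta_i$, and $\eta>0$ is a number such that
\begin{equation}\label{eq:eta}
\sum_{i=1}^n\Big|\theta_i-\frac1n\Big|\le\eta\le10^{-6}\kappa^{-4}.
\end{equation}
We need a one-sided version of the Cotlar--Stein almost orthogonality principle.

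\begin{lemma}\label{lem:orth}
Let $B_0,\ldots,B_{n-1}\succeq-I$ be Hermitian matrices with $\|B_aB_b\|\le\beta^2\tau_a\tau_b$ for $a\ne b$, where $\beta,\tau_a\ge0$. Then $\sum_aB_a\succeq-(1+\beta\sum_a\tau_a)I$.
\end{lemma}
\begin{proof}
Let $B_a^-\succeq0$ be the negative part of $B_a$ and $Z_a=(B_a^-)^{1/2}$. The matrix $B_a^-B_b^-$ equals $B_aB_b$ multiplied on both sides by orthogonal projections. Moreover, $\|Z_aZ_b\|^2$ is its spectral radius. So $\|Z_aZ_b\|\le\beta\sqrt{\tau_a\tau_b}$ for $a\neq b$, while $\|Z_a^2\|\le1$. With $Z=[Z_0,\ldots,Z_{n-1}]$ we obtain
$\|\sum_aB_a^-\|=\|ZZ^*\|=\|Z^*Z\|\le1+\beta\sum_a\tau_a$.
\end{proof}

The next proposition says that near any point chosen in advance, a typical cluster game is strongly monotone.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{as:convex}--\ref{as:weak} and \eqref{eq:eta} hold, and fix $y\in\Om$. With probability at least $1-12dN^3e^{-N\eta^2/32}$,
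\begin{enumerate}
\item $\|F^\pi(y)-\bar F(y)\|_\infty\le2L\eta$;
\item $A^\pi(x)\succeq\frac\mu2I$ for all $x\in\Om$ with $\|x-y\|_\infty\le208\kappa^2\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Concentration.} Let $\varphi:[n]\to\mathbb C$ satisfy $|\varphi|\le1$ and $\sum_i\varphi(i)=0$. Let $Z_1,\ldots,Z_N$ be fixed matrices of size at most $d\times d$ with $\|Z_k\|\le b/N$. By \eqref{eq:eta}, $|\mathbb E\,\varphi(\pi(k))|\le\eta$. Theorem~\ref{th:hoeff} in the Appendix, applied to the centered terms, shows that
\begin{equation}\label{eq:conc}
\Big\|\sum_k\varphi(\pi(k))Z_k\Big\|\le2\eta b
\end{equation}
except with probability $2de^{-N\eta^2/32}$. We use \eqref{eq:conc} for at most $6nN^2\le6N^3$ sums, and assume that it holds for all of them. All derivatives below are taken at $y$.

First let $\varphi=\mathbf 1_{\{i\}}-1/n$, for each $i\in[n]$. For each $j$ and each $l\ne j$, we take the three families
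\[
(\nabla_jJ^k)_{k\ne j},\qquad (H^k_{jj})_{k\ne j},\qquad (H^k_{jl})_{k\ne j,l},
\]
with $b=L$, $L$, and $L/N$, respectively. The first family with $i=\pi(j)$ gives claim 1).

\emph{Decomposition into modes.} Define block diagonal matrices $D,E$ and matrices $C,X$ with zero diagonal blocks by
\begin{align*}
D_{jj}&=H^j_{jj},& E_{jj}&=\textstyle\sum_{k\ne j}H^k_{jj},\\
C_{jl}&=H^j_{jl},& X_{jl}&=\textstyle\sum_{k\ne j,l}H^k_{jl}\quad(j\ne l).
\end{align*}
Put $C_s=(C+C^T)/2$. The blocks of $C_s$ and $X$ have norm at most $L/N$. Assumption~\ref{as:ends} states that
\begin{equation}\label{eq:ends}
D+C_s\succeq\mu I,\qquad D+E+2C_s+X\succeq\mu I.
\end{equation}
Taking the diagonal blocks, we also get
\begin{equation}\label{eq:diag}
D\succeq\mu I,\qquad D+E\succeq\mu I.
\end{equation}
Let $\Pi_i$ be the projection onto the coordinates of $S_i$, and let $\Lambda=D+E/n$. For $j\ne l$, the term $k=l$ occurs in $A^\pi_{jl}$ exactly when $j\sim l$, and it equals $(C^T)_{jl}$. Thus the second and third families give
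\begin{equation}\label{eq:approx}
\Big\|A^\pi(y)-\Lambda-C-\frac Xn-\sum_i\Pi_iC^T\Pi_i\Big\|\le4L\eta.
\end{equation}
Let $\zeta$ be a primitive $n$th root of unity, and let $U$ be the unitary block diagonal matrix with blocks $\zeta^{\pi(j)}I$. Then $\sum_i\Pi_iC_s\Pi_i=\frac1n\sum_{a=0}^{n-1}U^{-a}C_sU^a$. So \eqref{eq:approx} implies
\begin{equation}\label{eq:modes}
A^\pi(y)\succeq\Lambda+\sum_{a=0}^{n-1}U^{-a}R_aU^a-4L\eta I,
\end{equation}
where $R_0=C_s+(C_s+X)/n$ and $R_a=C_s/n$ for $a\ge1$.

\emph{Each mode is positive.} We have the identities
\begin{align*}
\Lambda+R_0&=\tfrac{n-1}n(D+C_s)+\tfrac1n(D+E+2C_s+X),\\
\Lambda+R_a&=\tfrac{n-2}nD+\tfrac1n(D+C_s)+\tfrac1n(D+E),
\end{align*}
the second for $a\ge1$. Since $n\ge2$, \eqref{eq:ends} and \eqref{eq:diag} yield $\Lambda+R_a\succeq\mu I$ for every $a$. Also $\mu I\preceq\Lambda\preceq2LI$.

\emph{The modes are almost orthogonal.} Put $\Lambda_0=\Lambda-\frac78\mu I$ and $K_a=\Lambda_0^{-1/2}R_a\Lambda_0^{-1/2}$. Then $K_a\succeq-I$. The blocks of $K_a$ have norm at most $\tau_a/N$, where $\tau_0=16\kappa$ and $\tau_a=8\kappa/n$ for $a\ge1$. For $a\ne b$,
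\[
(K_aU^{a-b}K_b)_{jl}=\sum_k\zeta^{(a-b)\pi(k)}(K_a)_{jk}(K_b)_{kl}.
\]
As $K_1=\dots=K_{n-1}$, there are at most $3nN^2$ different sums of this form. By \eqref{eq:conc} with $\varphi(i)=\zeta^{(a-b)i}$, each has norm at most $2\eta\tau_a\tau_b/N$. Hence Lemma~\ref{lem:orth} applies to $B_a=U^{-a}K_aU^a$ with $\beta=\sqrt{2\eta}$, and
\[
I+\sum_aB_a\succeq-24\kappa\sqrt{2\eta}\,I.
\]
We multiply on both sides by $\Lambda_0^{1/2}$, which commutes with $U$, and use \eqref{eq:modes} and \eqref{eq:eta}:
\[
A^\pi(y)\succeq\Big(\frac78\mu-48L\kappa\sqrt{2\eta}-4L\eta\Big)I\succeq\frac34\mu I.
\]
Claim 2) follows from Lemma~\ref{lem:bounds}, because $15L\cdot208\kappa^2\eta\le\mu/4$.
\end{proof}

Proposition~\ref{prop:local} cannot be applied at $y=x(t)$, since the iterates depend on $\pi$. Instead, we show that they stay near a deterministic path.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:convex}--\ref{as:weak} and \eqref{eq:eta} hold. Let $x(0)\in\Om$ be fixed independently of $\pi$, and put $t_0=\lceil200\kappa^2\ln(50\kappa N^{3/2})\rceil$. With probability at least
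\[
1-12(t_0+1)dN^3e^{-N\eta^2/32},
\]
the game $\Gamma(\pi)$ has a Nash equilibrium $x^*$ such that every run of \eqref{eq:play} under Assumption~\ref{as:err} satisfies
\[
\|x(t)-x^*\|\le2\sqrt N\,q^{\,t-t_0}\quad\text{for all }t\ge0.
\]
Moreover, $\|x^*-y^*\|_\infty\le209\kappa^2\eta$.
\end{theorem}
\begin{proof}
We may assume $\eta\ge1/N$, as otherwise the probability bound is negative. Let $y(0)=x(0)$ and
\[
y(t+1)=\pro{\Om}{y(t)-\alpha\bar F(y(t))}\quad\text{for }t<t_0,
\]
and let $y(t)=y(t_0)$ for $t>t_0$. By \eqref{eq:contr}, this recursion is a $q$-contraction. The diameter of $\Om$ is at most $\sqrt N$, and $q^{t_0}\sqrt N\le\alpha L/N\le\alpha L\eta$. Therefore $\|y(t_0)-y^*\|\le\eta$, and for all $t$
\begin{equation}\label{eq:res}
\|y(t+1)-\pro{\Om}{y(t)-\alpha\bar F(y(t))}\|\le\alpha L\eta.
\end{equation}
The points $y(0),\ldots,y(t_0)$ are deterministic. With the stated probability, Proposition~\ref{prop:local} holds at all of them, and we fix such a $\pi$.

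Let $\mathcal T_t$ be the set of all $x\in\Om$ with
\[
\|x-y(t)\|\le16\kappa\eta\sqrt N,\quad\|x-y(t)\|_\infty\le208\kappa^2\eta.
\]
We claim that a step of \eqref{eq:play} with errors $\|e^j\|\le L\eta$ takes any $x\in\mathcal T_t$ to a point $x^+\in\mathcal T_{t+1}$. Put $\delta=x-y(t)$ and $\delta_+=x^+-y(t+1)$. Let $A$ be the mean of $A^\pi$ over the segment from $y(t)$ to $x$. Then $F^\pi(x)-F^\pi(y(t))=A\delta$ and $A\succeq\frac\mu2I$. Projections are non-expansive, so claim 1) of Proposition~\ref{prop:local} and \eqref{eq:res} give
\begin{equation}\label{eq:step}
\|\delta_+^j\|\le\|((I-\alpha A)\delta)^j\|+4\alpha L\eta.
\end{equation}
By \eqref{eq:contr}, it follows that
\[
\|\delta_+\|\le q\|\delta\|+4\alpha L\eta\sqrt N\le16\kappa\eta\sqrt N.
\]
The bound \eqref{eq:contr} also applies to each block $A_{jj}$. With Lemma~\ref{lem:bounds} for the other blocks, \eqref{eq:step} yields
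\begin{align*}
\|\delta_+^j\|&\le q\|\delta^j\|+3\alpha L\|\delta\|/\sqrt N+4\alpha L\eta\\
&\le208q\kappa^2\eta+52\alpha L\kappa\eta=208\kappa^2\eta.
\end{align*}
This proves the claim. By induction, $x(t)\in\mathcal T_t$ for all $t$.

For $t\ge t_0$, all $\mathcal T_t$ equal one compact convex set $\mathcal T$. By the claim with zero errors, $x\mapsto\pro{\Om}{x-\alpha F^\pi(x)}$ maps $\mathcal T$ into itself. By Proposition~\ref{prop:local} and \eqref{eq:contr}, it is a $q$-contraction on $\mathcal T$. Its fixed point $x^*\in\mathcal T$ is a Nash equilibrium and satisfies $\|x^*-y^*\|_\infty\le209\kappa^2\eta$. For $t\ge t_0$,
\[
\|x(t+1)-x^*\|\le q\|x(t)-x^*\|+\alpha Lq^{2t}.
\]
Since $\alpha L/(1-q)=4\kappa$ and $4\kappa q^{t_0}\le1$, we conclude that
\[
\|x(t)-x^*\|\le\sqrt Nq^{t-t_0}+4\kappa q^{t-1+t_0}\le2\sqrt Nq^{t-t_0}.
\]
For $t<t_0$ the right-hand side exceeds the diameter of $\Om$.
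\end{proof}

For a uniform assignment, the theorem is effective once $N$ exceeds a constant multiple of $\kappa^8\log(Nd)$, whatever the number of clusters. The constants have not been optimized. Taking $\eta$ of order $\sqrt{\log(Nd)/N}$ shows that each agent's action at $x^*$ is asymptotically independent of who shares her cluster. We do not claim that $x^*$ is the only equilibrium.

\begin{remark}
Suppose that $G$ is only monotone and $W$ only convex. If each agent adds $\frac\varepsilon2\|x^j-p^j\|^2$ to her cost, then Theorem~\ref{th:conv} applies with $\kappa=1+L/\varepsilon$. The limit is an $\varepsilon$-Nash equilibrium of the original game.
\end{remark}

\subsection{Clusters of unequal size}
We now show that Theorem~\ref{th:conv} needs both equal sizes and a typical assignment. One construction covers both statements. Give the agents \emph{masses} $w_j\in[\frac1{2N},\frac2N]$ with $\sum_jw_j=1$. For a fixed assignment, put
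\[
\theta_i=\sum_{j\in S_i}w_j,\quad\bar\theta=\sum_i\theta_i^2,\quad V=\sum_i\theta_i(\theta_i-\bar\theta)^2.
\]
Thus $V>0$ unless all non-empty clusters have the same mass.

In this subsection, algorithms may be centralized and randomized, with unlimited computation. A \emph{query} returns the values and gradients of all local costs at a point.

\begin{theorem}\label{th:hard}
There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge c_1$, and let the masses and the assignment $\pi$ satisfy $V>0$ and $N\ge N_0:=(nd/V)^{c_1}$. Then there is a family of systems with actions in $\R^{d+1}$ such that
\begin{enumerate}
\item each system satisfies Assumptions~\ref{as:convex}--\ref{as:weak} with $\mu=1/2$ and $L\le N_0$;
\item any algorithm that finds, for each system, a $(1/N_0)$-Nash equilibrium of $\Gamma(\pi)$ with probability at least $1/2$ needs $2^{c_2d}$ queries in the worst case.
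\end{enumerate}
If all masses are equal, then the agents are identical, and the family depends on $\pi$ only through the cluster sizes.
\end{theorem}
\begin{proof}
We call a quantity \emph{polynomial} if it is at most $(nd/V)^{O(1)}$. Since $V\le\sum_k\theta_k(\theta_k-\theta_i)^2\le1-\theta_i$, the numbers $\omega_i=\theta_i/(1-\theta_i)$ are at most $1/V$. Put
\[
\bar\omega=\sum_i\theta_i\omega_i,\qquad\chi=\sum_i\theta_i\omega_i(\theta_i-\bar\theta).
\]
The difference $\chi-V$ is the covariance of $\omega_i-\theta_i$ and $\theta_i$ under the weights $\theta_i$. The former is an increasing function of the latter, so $\chi\ge V$.

\emph{Construction.} Let $\Phi_0$ be a map as in Theorem~\ref{th:brouwer} of the Appendix, and let $\Phi$ be its smooth version from Lemma~\ref{lem:smooth}. Let $m-2$ be the polynomial bound on $\|\Phi'\|$ given by that lemma. Define
\[
M(u)=(m+1)u-\Phi(u),\qquad\lambda=(m+\bar\omega)/\chi,
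\]
so that $M'\succeq3I$. The actions are $x^j=(u^j,s^j)\in[0,1]^d\times[0,1]$. Rescaling this cube to diameter $1$ preserves $\mu$ and changes $L$ by a polynomial factor, so we work with the unit cube. Write $\bar x=(\bar u,\bar s)=\sum_jw_jx^j$ and $Q(\bar x)=(M(\bar u),-\frac\lambda2\|\bar u\|^2)$. For a large polynomial $\gamma$, let
\begin{align*}
J^j(x)=Nw_j\Big[&\frac\gamma2\|u^j-\bar u\|^2+\frac12\|\bar u\|^2\\
&+\frac\gamma2(s^j)^2-\gamma\bar s+(x^j-\bar x,Q(\bar x))\Big].
\end{align*}
The idea is that a cluster of mass $\theta$ receives the fraction $\theta$ of the common benefit $\gamma\bar s$, and so chooses $s^j\approx\theta$. The last term is a transfer that sums to zero over all agents. Through $s^j$, it acts differently on large and small clusters.

Let $S$ be a set of agents of mass $\theta$, and let $x_S=(u_S,s_S)=\theta^{-1}\sum_{j\in S}w_jx^j$. For $j\in S$, the gradients of $\sum_{k\in S}J^k$ in $u^j$ and in $s^j$ are $Nw_j$ times
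\begin{align}
&\gamma(u^j-\bar u)-\gamma\theta(u_S-\bar u)+(1-\theta)M(\bar u)\notag\\
&\quad+\theta\big[M'(\bar u)^T(u_S-\bar u)+\bar u-\lambda(s_S-\bar s)\bar u\big],\label{eq:gu}\\
&\gamma(s^j-\theta)-\tfrac\lambda2(1-\theta)\|\bar u\|^2,\label{eq:gs}
\end{align}
respectively.

\emph{Assumption~\ref{as:weak}.} The cost $J^j$ is a function of $(x^j,\bar x)$ whose first three derivatives are polynomial. Each derivative in $x^l$, $l\ne j$, brings a factor $w_l\le2/N$. So the assumption holds with a polynomial $L$.

\emph{Assumption~\ref{as:ends}.} For a direction $v^j=(v_u^j,v_s^j)$, let $\bar v=\sum_jw_jv^j$ and $\|v\|_w^2=\sum_jw_j\|v^j\|^2$. Then $N\|v\|_w^2\ge\|v\|^2/2$. The transfers cancel in $W$. Hence the second derivative of $W/N$ along $v$ is
\[
\gamma\|v_u-\bar v_u\|_w^2+\|\bar v_u\|^2+\gamma\|v_s\|_w^2\ge\|v\|_w^2.
\]
For $G$, take $S=\{j\}$ and $\theta=w_j$ in \eqref{eq:gu} and \eqref{eq:gs}. The terms multiplied by $\theta$ have polynomial Lipschitz constants in $(x^j,\bar x)$. For $N\ge N_0$ and $c_1$ large, they change $(v,G'v)/N$ by at most $\|v\|_w^2$. The other terms contribute
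\[
\gamma\|v_u-\bar v_u\|_w^2+(\bar v_u,M'\bar v_u)+\gamma\|v_s\|_w^2-\lambda\bar v_s(\bar u,\bar v_u).
\]
Here $|\lambda\bar v_s(\bar u,\bar v_u)|\le\|\bar v_u\|^2+\frac{\lambda^2d}4\|v_s\|_w^2$. So this contribution is at least $2\|v\|_w^2$ if $\gamma\ge2+\lambda^2d/4$. Thus $\mu=1/2$ is valid.

\emph{Assumption~\ref{as:convex}.} The case $S=[N]$ has just been treated. Let $0<\theta<1$, and let $v$ be supported on $S$ with weighted mean $v_S$ there, so that $\bar v=\theta v_S$. We differentiate $(N\theta)^{-1}\sum_{k\in S}J^k$ twice along $v$. By Jensen's inequality, the terms other than the transfer contribute at least
\[
(\gamma(1-\theta)^2+\theta^2)\|v_S\|^2.
\]
The transfer equals $(1-\theta)(x_S-x_{[N]\setminus S},Q(\bar x))$. It contributes at least $-(1-\theta)B\|v_S\|^2$, where $B$ is polynomial and independent of $\gamma$. If $\gamma\ge1+B^2/2$, then
\[
\gamma(1-\theta)^2+\theta^2\ge\tfrac12B^2(1-\theta)^2+\tfrac12\ge(1-\theta)B,
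\]
which proves convexity.

\emph{Equilibria give fixed points.} Let $x$ be an $\varepsilon$-Nash equilibrium with $\varepsilon=1/N_0$. Let $x'\in\Om$ differ from $x$ in one cluster only. Consider the deviation to $x+\sqrt\varepsilon(x'-x)$. Taylor's formula and Lemma~\ref{lem:bounds} give
\begin{equation}\label{eq:vi}
\tfrac1N(F^\pi(x),x'-x)\ge-\sqrt\varepsilon(1+3L(d+1))\ge-\tfrac1{n\gamma},
\end{equation}
provided that $c_1$ is large. Below, $O^*$ hides polynomial factors that do not depend on $\gamma$.

First let cluster $i$ replace all its $s^j$ by $\theta_i$, and sum \eqref{eq:vi} over $i$. With $\rho^2=\sum_jw_j(s^j-\theta_{\pi(j)})^2$, formula \eqref{eq:gs} gives $\gamma\rho^2\le1/\gamma+\lambda d\rho/2$. Hence $\rho=O^*(1/\gamma)$.

Next let cluster $i$ replace all its $u^j$ by $z=\Phi(\bar u)$. We divide \eqref{eq:vi} by $1-\theta_i$ and sum over $i$. The sum is at least $-1/(\gamma V)$. To bound it from above, write $u_i=u_{S_i}$, $s_i=s_{S_i}$, and $\Delta^2=\sum_i\theta_i\|u_i-\bar u\|^2$. By Jensen's inequality,
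\begin{align*}
&\sum_{j\in S_i}w_j\big(u^j-\bar u-\theta_i(u_i-\bar u),\,z-u^j\big)\\
&\quad\le\theta_i(1-\theta_i)\big[(u_i-\bar u,z-\bar u)-\|u_i-\bar u\|^2\big].
\end{align*}
As $\sum_i\theta_i(u_i-\bar u)=0$, the two terms of \eqref{eq:gu} with the factor $\gamma$ contribute at most $-\gamma\Delta^2$. The term with $M'$ contributes $O^*(\Delta)$. The remaining terms contribute
\begin{align*}
&\sum_i\theta_i\big(M(\bar u)+\omega_i\bar u-\lambda\omega_i(s_i-\bar s)\bar u,\;z-u_i\big)\\
&\quad=\big(M(\bar u)+(\bar\omega-\lambda\chi)\bar u,\,z-\bar u\big)+O^*(\Delta+\rho)\\
&\quad=-\|\bar u-\Phi(\bar u)\|^2+O^*(\Delta+\rho).
\end{align*}
In the first equality we replaced $u_i$ by $\bar u$ and used $\sum_i\theta_i|s_i-\bar s-\theta_i+\bar\theta|\le2\rho$. In the second we used $\bar\omega-\lambda\chi=-m$. Altogether,
\[
\|\bar u-\Phi(\bar u)\|^2\le-\gamma\Delta^2+O^*(\Delta+1/\gamma)\le O^*(1/\gamma).
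\]
We choose the polynomial $\gamma$ so that $\|\bar u-\Phi(\bar u)\|\le\varepsilon_0/2$ and the earlier conditions on $\gamma$ hold. Then we choose $c_1$. By Lemma~\ref{lem:smooth}, $\bar u$ solves the fixed point problem of Theorem~\ref{th:brouwer} for $\Phi_0$. A query to the system requires $\Phi$ and $\Phi'$ at one point, and hence $d+1$ values of $\Phi_0$. Theorem~\ref{th:brouwer} now gives claim 2).
\end{proof}

With $w_j=1/N$, Theorem~\ref{th:hard} covers clusters of unequal size. Now let all clusters have size $N/n$, and give the agents of $S_1$ twice the mass of the others. Then $V$ is a positive number that depends only on $n$. So some assignments with equal sizes are hard as well, and the exceptional event in Theorem~\ref{th:conv} cannot be removed by any algorithm.

To combine the two theorems, fix $n\ge2$ and positive rational shares $\theta_1,\ldots,\theta_n$ with sum one. Let $\pi$ be uniform among the assignments with $|S_i|=\theta_iN$. Call $\theta$ \emph{tractable} if there are an algorithm and polynomials $p_1,p_2$ with the following property. For every system under Assumptions~\ref{as:convex}--\ref{as:weak} with $N\ge p_1(\kappa,d)$, the algorithm finds an $\varepsilon$-Nash equilibrium of $\Gamma(\pi)$, with probability at least $1/2$, within $p_2(N,d,\kappa,L,1/\varepsilon)$ queries.

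\begin{corollary}\label{cor}
The shares $\theta$ are tractable if and only if $\theta_1=\dots=\theta_n$.
\end{corollary}
\begin{proof}
For independent uniform labels, equal sizes are the most likely of at most $(N+1)^n$ size vectors. Conditioning on them multiplies the failure probability in Theorem~\ref{th:conv} by at most $(N+1)^n$. With $\eta=10^{-6}\kappa^{-4}$, this probability remains exponentially small in $N/\kappa^8$ once $N$ exceeds a polynomial in $\kappa$ and $d$. Each $J_i$ is $2L\sqrt N$-Lipschitz, so any point within distance $\varepsilon\sqrt N/(4L)$ of $x^*$ is an $\varepsilon$-Nash equilibrium. Thus equal shares are tractable.

For unequal shares, apply Theorem~\ref{th:hard} with equal masses and $N$ a sufficiently large polynomial in $d$. The agents are identical. By relabeling them at random, an algorithm for a random assignment becomes one for a fixed assignment. Polynomially many queries would then contradict the bound $2^{c_2d}$.
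\end{proof}

\section{Gradient Estimations}\label{sec:grad}
We implement \eqref{eq:play} with the zero-order oracle. Every agent stores the current action of her whole cluster. Step $t$ consists of $N$ slots of $d+1$ rounds, followed by $N$ rounds of messages. Let $\sigma_t=q^{2t}/(3N\sqrt d)$, and let $\mathbf e_1,\ldots,\mathbf e_d$ be the coordinate vectors. In slot $j$, all members of the cluster of agent $j$ propose their stored action with $x^j(t)$ replaced in turn by
\[
z_0=(1-\sigma_t)x^j(t)+\sigma_tp^j,\quad z_a=z_0+\sigma_tr\mathbf e_a,\quad a\in[d].
\]
These points are feasible, as in the safety ball construction of \cite{Bravo,TZA}. All other agents propose their stored actions. The proposals within each cluster coincide, so the choice made by the oracle has no effect.

The members of each cluster then forward the received values along their graph. After $N$ rounds, each member of the cluster of $j$ knows the values $\psi(z_0),\ldots,\psi(z_d)$ of $\psi(z)=\sum_{k\sim j}J^k(z,x^{-j}(t))$. She computes
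\[
g^j(t)=\sum_{a=1}^d\frac{\psi(z_a)-\psi(z_0)}{\sigma_tr}\,\mathbf e_a
\]
and applies \eqref{eq:play}. The stored actions therefore remain equal within the cluster. By Lemma~\ref{lem:bounds}, $\nabla\psi$ is $2L$-Lipschitz. Since $r\le1/2$,
\[
\|e^j(t)\|\le\sqrt d\,L\sigma_tr+2L\sigma_t\le Lq^{2t}/N,
\]
which is Assumption~\ref{as:err}. On the event of Theorem~\ref{th:conv}, the agents thus reach and keep $\|x(t)-x^*\|\le\varepsilon$ after
\[
O\big(Nd\,\kappa^2\log(\kappa N/\varepsilon)\big)
\]
rounds, for any $\varepsilon\in(0,1)$.

\section{A Cournot Game}\label{sec:ex}
We take the market of \cite{TZA}, in which companies own factories, and replace its linear price by a steep one. Factory $j$ produces $x^j\in[0,1]$ and has the cost
\[
J^j(x)=f^j(x^j)-x^j(P_c-\bar x^8),\qquad\bar x=\frac1N\sum_kx^k.
\]
The production costs $f^j$ may all differ. We assume that their first three derivatives are continuous and uniformly bounded, and that $0<\mu_0\le(f^j)''\le10^{-3}$.

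Assumption~\ref{as:weak} holds with $L$ independent of $N$. Assumption~\ref{as:convex} holds because $z(z+z')^8$ is convex in $z$ for $z,z'\ge0$. For the same reason, $W$ is $\mu_0$-strongly convex. The only term of $(v,G'v)$ that can be negative is $\frac{56}N\bar x^6\bar v\sum_jx^jv^j$, and it is at least $-\frac{56}N\|v\|^2$. So Assumption~\ref{as:ends} holds with $\mu=\mu_0/2$ for $N\ge112/\mu_0$.

Let two companies own any sets of factories with shares $\theta_1,\theta_2\in[0.4,0.6]$. Multiply their costs by any weights, as in Rosen's condition \cite{Rosen}. After relabeling and scaling, the weights are $1$ and $\nu\in(0,1]$. Consider the point at which company $1$ produces at full capacity and company $2$ produces nothing. Take the direction $v^j=1/\theta_1$ on $S_1$ and $v^j=-2/\theta_2$ on $S_2$. The quadratic form of the weighted Jacobian, divided by $N$, is at most
\[
10^{-3}\Big(\frac1{\theta_1}+\frac4{\theta_2}\Big)+8\theta_1^7(6\nu-7)\le0.0125-8(0.4)^7<0.
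\]
Hence none of these games is monotone under any weights, and the convergence theorem of \cite{TZA} does not apply. By Theorem~\ref{th:conv}, gradient play still converges geometrically for all but an exponentially small fraction of them as $N\to\infty$.

\section{Conclusion}\label{sec:concl}
For weakly coupled agents, a strongly monotone game and a strongly convex social cost make almost every game between equal clusters solvable by zero-order gradient play. For unequal clusters, the same assumptions do not make the game tractable for any algorithm. It remains open whether Theorem~\ref{th:conv} extends to sparse interaction networks, and how far the exponent in the requirement $N\gtrsim\kappa^8$ can be lowered.

\appendix
We use two known results. The first is the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, applied to Hermitian dilations.

\begin{theorem}\label{th:hoeff}
Let $Y_1,\ldots,Y_N$ be independent complex random $d_1\times d_2$ matrices with zero mean and $\|Y_k\|\le b$. Then, for $t\ge0$,
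\[
\Pr\Big\{\Big\|\sum_kY_k\Big\|\ge t\Big\}\le(d_1+d_2)e^{-t^2/(8Nb^2)}.
\]
\end{theorem}

The second is due to \cite{HPV} for deterministic algorithms and to \cite{Bab} for randomized ones. Here $|\cdot|_\infty$ is the maximum norm on $\R^d$.

\begin{theorem}\label{th:brouwer}
There are constants $\lambda_0,\varepsilon_0,c_0>0$ such that the following holds for all large $d$. Suppose that an algorithm, given any map $\Phi_0:[0,1]^d\to[0,1]^d$ that is $\lambda_0$-Lipschitz in $|\cdot|_\infty$, finds with probability at least $1/2$ a point $u$ with $|u-\Phi_0(u)|_\infty\le\varepsilon_0$. Then it evaluates $\Phi_0$ at least $2^{c_0d}$ times in the worst case.
\end{theorem}

Smooth versions of such maps appear in \cite{DSZ,BCCH}. For completeness we give a short construction, based on the standard device of averaging over shifted grids.

\begin{lemma}\label{lem:smooth}
For each such $\Phi_0$ there is a $C^3$ map $\Phi:\R^d\to[0,1]^d$ with $|\Phi-\Phi_0|_\infty\le\varepsilon_0/2$ on $[0,1]^d$. Its first three derivatives are bounded by a polynomial in $d$ that does not depend on $\Phi_0$. Its value and derivatives at a point are determined by $d+1$ values of $\Phi_0$.
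\end{lemma}
\begin{proof}
Extend $\Phi_0$ to $\R^d$ by projection onto the cube, and put $h=\varepsilon_0/\lambda_0$. For $k=0,\ldots,d$, let $z_k(u)$ be a nearest point to $u$ in the grid $h(\mathbb Z+\frac k{d+1})^d$. Choose a smooth $1$-periodic function $\xi:\R\to[0,1]$ that equals $0$ within distance $\frac1{8(d+1)}$ of $\mathbb Z+\frac12$ and equals $1$ beyond distance $\frac1{4(d+1)}$. Its first three derivatives can be taken to be $O(d^3)$. Put
\begin{gather*}
\xi_k(u)=\prod_{a=1}^d\xi\Big(\frac{u_a}h-\frac k{d+1}\Big),\\
\Phi(u)=\frac{\sum_k\xi_k(u)\Phi_0(z_k(u))}{\sum_k\xi_k(u)}.
\end{gather*}
Each of the $d$ coordinates gives a factor below $1$ for at most one $k$. So the denominator is at least $1$. The function $\xi_k$ vanishes near every discontinuity of the piecewise constant map $z_k$. This gives smoothness and the derivative bounds. The approximation bound follows from $|z_k(u)-u|_\infty\le h/2$.
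\end{proof}

\end{document}
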